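\documentclass[leqno,12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\mA}{{\bf A}}
\newcommand{\mI}{{\bf I}}
\newcommand{\vu}{{\sf u}}
\newcommand{\HH}{{\rm H}}
\newcommand{\LL}{{\rm L}}
\newcommand{\CC}{{\rm C}}
\newcommand{\lA}{{\mathcal A}}
\newcommand{\lE}{{\mathcal E}}
\newcommand{\lG}{{\mathcal G}}
\newcommand{\lK}{{\mathcal K}}
\newcommand{\lM}{{\mathcal M}}
\newcommand{\lO}{{\mathcal O}}
\newcommand{\lT}{{\mathcal T}}
\newcommand{\JJ}{{\mathcal J}}
\newcommand{\QD}{Q_{\rm D}}
\newcommand{\QN}{Q_{\rm N}}
\newcommand{\oO}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ID}{Id}

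\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Relaxation of Multi-State Optimal Design Problems with Meeting Dirichlet and Neumann Free Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint optimization of a domain and of the layout of two isotropic conductors inside it, under mixed boundary conditions. Erceg, Kun\v stek and Vrdoljak proved that homogenization in the interior restores existence if the domains satisfy a uniform cone condition and the moving Dirichlet and Neumann boundaries are kept apart. We remove the separation hypothesis and admit fractal and cuspidal domains. We show that their relaxed problem is solvable for all data if and only if an equality of capacities holds on every admissible boundary. In general, a measure-valued Robin coefficient has to be added to the design. The resulting problem always has a solution, and its designs are exactly the limits of classical designs with the prescribed volumes.

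We also treat boundary conditions whose type is dictated by position, and Dirichlet boundaries with no regularity at all. A planar example shows that existence can fail without the Robin term.
\end{abstract}

\section{Introduction}

In an optimal design problem one chooses a body, and the materials that fill it, so as to minimize a functional of the solutions of a boundary value problem. Such problems often have no solution, because finer and finer structures keep lowering the cost. One can then either confine the designs to a compact class, or add their limits to the admissible set.

For two conductors in a fixed domain, the limits are the composites of Murat and Tartar \cite{MT85,All02}. For Dirichlet problems in varying domains they are described by capacitary measures \cite{DMM87,BDM91,DMG94}. The two effects were combined in \cite{DMMu04,CC03}. Mixed conditions on varying sets were studied in \cite{CCL07,CCL09}, with the Neumann part lying in the boundary of a fixed open set; see also \cite{HHS96}.

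A moving Neumann boundary is usually handled by geometric restrictions, such as the uniform cone condition \cite{Chenais} or uniform continuity of the boundary \cite{LNT03,DZ}. Hinz, Rozanova-Pierrat and Teplyaev \cite{HRT21,HRT23} proved existence among uniform domains, whose boundaries may be fractal. In their setting the operator is fixed, and the boundary conditions are carried by measures with uniform upper regularity bounds, which prevents a change of type in the limit.

Erceg, Kun\v stek and Vrdoljak \cite{EKV} recently joined the two approaches. They homogenize in the interior, impose the $\eps$-cone property on the domain, and let both the Dirichlet and the Neumann boundary move. Their existence theorem \cite[Theorem 2.9]{EKV} requires these two free boundaries to stay in disjoint compact sets. They show that otherwise the state need not depend continuously on the domain, and they leave that case aside \cite[Example 2.8 and Remark 2.10]{EKV}. The present paper settles it.

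Let us describe the problem. We are given a bounded open set $D\subset\R^d$, $d\geq2$, and compact sets $\QD,\QN\subseteq\overline D$, the zones in which the Dirichlet and the Neumann condition may be applied. The zones may touch or overlap. For a domain $\Omega\subseteq D$ with $\partial\Omega\subseteq\QD\cup\QN$ we put
\[
Z_\Omega=\partial\Omega\setminus\QN,\qquad S_\Omega=\partial\Omega\cap\QD .
\]
The Dirichlet condition is compulsory on $Z_\Omega$ and permitted on $S_\Omega$. A \emph{classical design} consists of an admissible domain with $|\Omega|=V$, a characteristic function $\chi$ on $\Omega$ with $\int_\Omega\chi\,dx=q_\alpha$, and a Borel set $\Gamma$ with $Z_\Omega\subseteq\Gamma\subseteq S_\Omega$. Its conductivity is $\mA_\chi=\chi\alpha\mI+(1-\chi)\beta\mI$, and its state $\vu=(u_1,\dots,u_m)$ solves
\begin{equation}\label{state}
\left\{\begin{array}{cl}
-\dv(\mA_\chi\nabla u_i)=f_i&\text{in }\Omega\\
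u_i=H_i&\text{on }\Gamma\\
\mA_\chi\nabla u_i\cdot n=0&\text{on }\partial\Omega\setminus\Gamma.
\end{array}\right.
\end{equation}
The cost to be minimized is $\int_\Omega\chi g_\alpha(x,\vu)+(1-\chi)g_\beta(x,\vu)\,dx$. If $\chi$ is replaced by a composite, as in \cite{EKV}, we speak of a \emph{hybrid design}. Our results are as follows.

\begin{itemize}
\item For arbitrary zones, the limits of classical designs are exactly the composites with a Robin condition $\mA\nabla u_i\cdot n+\mu(u_i-H_i)=0$ on the contact set $\partial\Omega\cap\QD\cap\QN$, where $\mu$ is any capacitary measure. The relaxed problem has a solution, and its value is the classical infimum (Theorem \ref{tm:main}). The domains need not be Lipschitz, or even extension domains.
\item An optimal hybrid design exists for all data if and only if $S_\Omega$ and $Z_\Omega$ have the same capacity for every admissible $\Omega$ (Theorem \ref{tm:sharp}). The theorem of \cite{EKV} is a special case of the ``if'' part.
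\item Suppose that the zones meet along a smooth interface and that $\Gamma$ is determined by $\Omega$, as in \cite[Example 2.8]{EKV}. Under mild geometric assumptions, the same relaxed problem gives the infimum in the $\eps$-cone class for all but countably many $\eps$ (Theorem \ref{tm:rule}).
\item The relaxation extends to bodies with arbitrary compact Dirichlet cavities (Theorem \ref{tm:cav}).
\end{itemize}
A uniform restriction on the domains that carry the Neumann condition is kept throughout.

The compactness argument adapts the method of Dal Maso and Garroni \cite{DMG94} and Dal Maso and Murat \cite{DMMu04} to a moving insulated boundary, using the relative capacity of Arendt and Warma \cite{AW03}. The converse needs a different construction. Dal Maso and Malusa \cite{DMMa95} approximate a measure by placing a ball of the right capacity in each cell of a grid. Here the Dirichlet sets must lie in a prescribed compact set, which has no structure. We keep the idea of matching masses cell by cell, but select the sets by a finite procedure based on the monotonicity of equilibrium measures (Proposition \ref{prop:dens}).

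The paper is organized as follows. Section \ref{sec:relax} contains the assumptions, the compactness and approximation results, and the two main theorems. Section \ref{sec:var} treats position-dependent boundary conditions and cavities. Section \ref{sec:ex} returns to the example of \cite{EKV}.

\section{Relaxation}\label{sec:relax}

\subsection{Preparation}

A conductivity is a measurable field of symmetric matrices with $\alpha\mI\leq\mA\leq\beta\mI$. Functions on $\Omega$ and their gradients are extended by zero, and conductivities by $\beta\mI$. A function is called smooth if it is the restriction of an element of $\CC^\infty(\R^d)$.

We write $\Omega_n\to\Omega$ if $|\Omega_n\triangle\Omega|\to0$ and every compact subset of $\Omega$ (respectively, of $\R^d\setminus\oO$) lies in $\Omega_n$ (respectively, in $\R^d\setminus\oO_n$) for large $n$. In that case a compact set disjoint from $\partial\Omega$ is disjoint from $\partial\Omega_n$ for large $n$. Our standing assumptions are the following.

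\begin{itemize}
\item[(A1)] $D\subset\R^d$ is open and bounded, $d\geq2$, the sets $\QD,\QN\subseteq\overline D$ are compact, $0<\alpha<\beta$ and $0<q_\alpha<V$.
\item[(A2)] $\lG$ is a family of connected open subsets of $D$. Every $\Omega\in\lG$ satisfies $\Omega=\inter\oO$, $\partial\Omega\subseteq\QD\cup\QN$, $Z_\Omega\neq\emptyset$, and
\begin{itemize}
\item[i)] smooth functions are dense in $\HH^1(\Omega)$;
\item[ii)] every $v\in\HH^1(\R^d)$ vanishing a.e.\ outside $\Omega$ belongs to $\HH^1_0(\Omega)$.
\end{itemize}
\item[(A3)] Every sequence in $\lG$ has a subsequence converging to an element of $\lG$.
\item[(A4)] There are $p\in(2,\infty)$ and $C>0$ such that $\|v\|_{\LL^p(\Omega)}\leq C\|v\|_{\HH^1(\Omega)}$ for all $\Omega\in\lG$ and $v\in\HH^1(\Omega)$.
\item[(A5)] $f_i\in\LL^2(D)$ and $H_i\in\HH^1(D)$ for $i=1,\dots,m$. The functions $g_\alpha,g_\beta$ are Carath\'eodory on $D\times\R^m$, and for every $\delta>0$ there is $a_\delta\in\LL^1(D)$ with
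\[
|g_\gamma(x,\vu)|\leq a_\delta(x)+\delta|\vu|^p,\qquad\gamma=\alpha,\beta.
\]
\end{itemize}
The set of \emph{admissible domains} is $\lO=\{\Omega\in\lG:|\Omega|=V\}$. It is assumed to be nonempty, except in Subsection \ref{sec:cav}, where it is not used. Two members of $\lG$ that differ by a null set have the same closure and so coincide. By (A3), convergence in $\lG$ is therefore induced by the metric $|\Omega\triangle\Omega'|$.

\begin{remark}\label{rem:classes}
Let $M\not\subseteq\QN$ be compact. The constraints $M\subseteq\partial\Omega\subseteq\QD\cup\QN$ and $|\Omega|\geq V$ are preserved under convergence. Under these constraints, each of the following classes of connected open subsets of $D$ satisfies (A2)--(A4).

a) Domains with the $\eps$-cone property \cite{Chenais}, \cite[Section 2.4]{HP18}. This means that for every $x\in\partial\Omega$ there is a unit vector $\xi$ such that, for all $y\in\oO\cap B(x,\eps)$,
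\[
C(y,\xi,\eps):=\{z:(z-y)\cdot\xi\geq|z-y|\cos\eps,\ 0<|z-y|<\eps\}\subseteq\Omega .
\]
Here $p=2d/(d-2)$ if $d>2$, and $p$ is arbitrary if $d=2$.

b) Domains which are locally subgraphs of H\"older functions, with fixed exponent, constant and size of the charts. See \cite{LNT03,DZ} for compactness and \cite{MP97} for the embedding, which holds with a smaller $p>2$. These domains may have cusps.

c) Uniform domains with a fixed constant, such that each ball $B(x,r)$ with $x\in\partial\Omega$, $r\leq1$, contains a ball of radius $cr$ disjoint from $\Omega$, where $c>0$ is fixed. These include snowflake domains. Jones's extension theorem \cite{Jones} gives (A2)i) and (A4). The exterior balls give (A2)ii), since quasi every point is a Lebesgue point. Uniformity is preserved under Hausdorff convergence \cite{HRT21}, and the interior and exterior balls upgrade that convergence to the one in (A3).
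\end{remark}

Let $\lK(\theta)$ be the set of effective conductivities of mixtures containing the phase $\alpha$ in proportion $\theta$. In particular, $\lK(0)=\{\beta\mI\}$ and $\lK(1)=\{\alpha\mI\}$. We use three facts on H-convergence.
\begin{itemize}
\item[(K1)] H-convergence of conductivities on $D$ is compact, metrizable and local \cite[Chapter 1]{All02}. By Meyers' estimate, the limit is unchanged if the conductivities are modified on sets whose measure tends to zero.
\item[(K2)] The pairs $(\theta,\mA)$ with $\theta\in\LL^\infty(D;[0,1])$ and $\mA\in\lK(\theta)$ a.e.\ form the closure of the pairs $(\chi,\mA_\chi)$ under weak-$*$ convergence and H-convergence \cite[Subsection 2.1.2]{All02}.
\item[(K3)] Let $B\subseteq D$ be a ball. If $\mA_n$ H-converges to $\mA$, $z_n\rightharpoonup z$ in $\HH^1(B)$, and $\dv(\mA_n\nabla z_n)$ are measures of bounded total variation, then $\mA_n\nabla z_n\rightharpoonup\mA\nabla z$ in $\LL^2(B;\R^d)$ \cite[Theorem 3.1]{DMMu04}.
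\end{itemize}

The \emph{relative capacity} of a set $E\subseteq\oO$ is
\[
\capa_\Omega(E)=\inf\bigl\{\|v\|^2_{\HH^1(\Omega)}: v\geq1\text{ a.e.\ in }\Omega\cap U\text{ for some open }U\supseteq E\bigr\}.
\]
It does not exceed the usual $\HH^1(\R^d)$ capacity. The terms polar, quasi everywhere (q.e.) and quasi-continuous refer to $\capa_\Omega$. By (A2)i), $\HH^1(\Omega)$ is a regular Dirichlet space on $\oO$, so the following hold \cite[Sections 2.1--2.3]{FOT}, \cite{AW03}.
\begin{itemize}
\item[(C1)] Each $v\in\HH^1(\Omega)$ has a quasi-continuous Borel representative on $\oO$, which we always use. Inequalities valid a.e.\ in $\Omega$ hold q.e.\ in $\oO$, and a convergent sequence has a q.e.\ convergent subsequence. Moreover, $\capa_\Omega(E)=\min\{\|v\|^2_{\HH^1(\Omega)}:v=1\text{ q.e.\ on }E\}$.
\item[(C2)] A nonnegative continuous linear functional $\nu$ on $\HH^1(\Omega)$ is a finite measure on $\oO$ vanishing on polar sets, and $\langle\nu,v\rangle=\int v\,d\nu$ for all $v\in\HH^1(\Omega)$.
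\item[(C3)] Every nonpolar Borel set carries a nonzero finite measure vanishing on polar sets.
\item[(C4)] If $F\subseteq\oO$ is compact and $v=0$ q.e.\ on $F$, then $v$ is a limit in $\HH^1(\Omega)$ of functions vanishing near $F$. In particular, $v\in\HH^1_0(\Omega)$ if and only if $v=0$ q.e.\ on $\partial\Omega$.
\end{itemize}
Since $d\geq2$, we can also fix cut-off functions
\begin{equation}\label{cutoff}
\zeta_k\in\CC^\infty_c(B(0,1/k);[0,1]),\qquad\zeta_k=1\text{ near }0,\qquad\|\zeta_k\|_{\HH^1(\R^d)}\to0 .
\end{equation}

Let $\lM(\Omega)$ be the set of Borel measures on $\oO$, with values in $[0,\infty]$, that vanish on polar sets. For $\mu\in\lM(\Omega)$, the space $W_\mu=\HH^1(\Omega)\cap\LL^2(\mu)$ is a Hilbert space by (C1). For a Borel set $E\subseteq\oO$, let $\infty_E(B)=0$ if $B\cap E$ is polar and $\infty_E(B)=\infty$ otherwise. In subscripts we write $E$ for $\infty_E$. Thus $W_E$ consists of the functions vanishing q.e.\ on $E$, and $\mu\leq\infty_E$ means that $\mu(\oO\setminus E)=0$.

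\begin{lemma}\label{lem:comp}
Let $\Omega_n\to\Omega$ in $\lG$ and $\sup_n\|v_n\|_{\HH^1(\Omega_n)}<\infty$.
\begin{itemize}
\item[{\rm i)}] There is $v\in\HH^1(\Omega)$ such that, on a subsequence, $v_n\to v$ in $\LL^2(D)$ and $\nabla v_n\rightharpoonup\nabla v$ in $\LL^2(D;\R^d)$.
\item[{\rm ii)}] If $v_n\in W_{Z_{\Omega_n}}$ for all $n$, then $v\in W_{Z_\Omega}$.
\end{itemize}
Furthermore, there is $C>0$ such that
\begin{equation}\label{poincare}
\|v\|_{\LL^2(\Omega)}\leq C\|\nabla v\|_{\LL^2(\Omega;\R^d)},\qquad\Omega\in\lG,\ v\in W_{Z_\Omega}.
\end{equation}
\end{lemma}

\begin{proof}
Pass to a subsequence on which $v_n$ and $\nabla v_n$ converge weakly in $\LL^2$. The limits vanish outside $\Omega$, since $|\Omega_n\setminus\Omega|\to0$. On every ball compactly contained in $\Omega$ the convergence is weak in $\HH^1$, hence strong in $\LL^2$. Thus the limits are $v$ and $\nabla v$ for some $v\in\HH^1(\Omega)$, and $v_n\to v$ in measure on $D$. With (A4) this gives i).

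In case ii), let $\varphi\in\CC_c^\infty(\R^d\setminus\QN)$. By (C4), $\varphi v_n\in\HH_0^1(\Omega_n)$, so these functions are bounded in $\HH^1(\R^d)$. Their limit $\varphi v$ belongs to $\HH^1_0(\Omega)$ by (A2)ii). As $\varphi$ is arbitrary, $v=0$ q.e.\ on $Z_\Omega$.

If \eqref{poincare} failed, then (A3), i) and ii) would give some $\Omega\in\lG$ for which $W_{Z_\Omega}$ contains a nonzero constant. Then $\varphi\one_\Omega\in\HH^1(\R^d)$ for all $\varphi$ as above, so $\one_\Omega$ is a.e.\ constant on a small ball centred at a point of $Z_\Omega$. This contradicts $\Omega=\inter\oO$.
\end{proof}

The set of \emph{relaxed designs} is
\[
\begin{aligned}
\lA=\Bigl\{(\Omega,\theta,\mA,\mu):\ &\Omega\in\lO,\ \theta\in\LL^\infty(\Omega;[0,1]),\ \int_\Omega\theta\,dx=q_\alpha,\\
&\mA\in\lK(\theta)\text{ a.e.},\ \mu\in\lM(\Omega),\ \infty_{Z_\Omega}\leq\mu\leq\infty_{S_\Omega}\Bigr\}.
\end{aligned}
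\]
The state is defined by $u_i\in H_i+W_\mu$ and
\begin{equation}\label{rstate}
\int_\Omega\mA\nabla u_i\cdot\nabla\varphi\,dx+\int_{\oO}(u_i-H_i)\varphi\,d\mu=\int_\Omega f_i\varphi\,dx,\qquad\varphi\in W_\mu .
\end{equation}
By \eqref{poincare}, it exists and is unique whenever $\mu\geq\infty_{Z_\Omega}$. Hybrid designs are those with $\mu=\infty_\Gamma$, where $Z_\Omega\subseteq\Gamma\subseteq S_\Omega$. Classical designs have in addition $(\theta,\mA)=(\chi,\mA_\chi)$, and for them \eqref{rstate} is the weak form of \eqref{state}. The relaxed problem is
\begin{equation}\label{relaxed}
\left\{\begin{array}{l}
\displaystyle\JJ(\Omega,\theta,\mA,\mu)=\int_\Omega\theta g_\alpha(x,\vu)+(1-\theta)g_\beta(x,\vu)\,dx\to\min\\[3mm]
(\Omega,\theta,\mA,\mu)\in\lA,\quad\vu\text{ solves \eqref{rstate}}.
\end{array}\right.
\end{equation}

\subsection{Passage to the limit}

For $\Omega\in\lG$, a conductivity $\mA$ and $\mu\in\lM(\Omega)$, put
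\[
b(v,\varphi)=\int_\Omega\mA\nabla v\cdot\nabla\varphi+v\varphi\,dx,\qquad b_\mu(v,\varphi)=b(v,\varphi)+\int v\varphi\,d\mu .
\]
For $f\in\LL^\infty(D)$, let $R_\mu f\in W_\mu$ solve $b_\mu(R_\mu f,\varphi)=\int_\Omega f\varphi\,dx$ for all $\varphi\in W_\mu$, and let $w_\mu=R_\mu1$. For $w\in\HH^1(\Omega)$ we define
\[
\langle\nu_w,\varphi\rangle=\int_\Omega\varphi\,dx-b(w,\varphi),\qquad\varphi\in\HH^1(\Omega),
\]
and we set $\lT=\lT(\Omega,\mA)=\{w\in\HH^1(\Omega):w\geq0,\ \nu_w\geq0\}$. The next lemma is the analogue on $\oO$ of results in \cite{DMG94} and \cite[Section 4]{DMMu04}.

\begin{lemma}\label{lem:w}
\begin{itemize}
\item[{\rm i)}] Let $\ell$ be a nonnegative continuous linear functional on $\HH^1(\Omega)$, and let $z\in W_\mu$ satisfy $b_\mu(z,\cdot)=\ell$ on $W_\mu$. Then $z\geq0$, and $\ell-b(z,\cdot)$ is a nonnegative functional on $\HH^1(\Omega)$. In particular, $w_\mu\in\lT$ and $|R_\mu f|\leq\|f\|_\infty w_\mu$.
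\item[{\rm ii)}] The functions $R_\mu f$, $f\in\LL^\infty(D)$, are dense in $W_\mu$. Every element of $W_\mu$ vanishes q.e.\ on $\{w_\mu=0\}$.
\item[{\rm iii)}] Let $w\in\lT$ and
\begin{equation}\label{muw}
\mu=\one_{\{w>0\}}\,w^{-1}\nu_w+\infty_{\{w=0\}} .
\end{equation}
Then $w_\mu=w$, and the products $w\varphi$ with $\varphi$ smooth are dense in $W_\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Testing with $z^-$ gives $z\geq0$. For $0\leq\varphi\in\HH^1(\Omega)$ we have $\varphi\wedge kz\in W_\mu$, and
\[
\ell(\varphi)\geq b_\mu(z,\varphi\wedge kz)\geq\int_{\{\varphi\leq kz\}}\mA\nabla z\cdot\nabla\varphi\,dx+\int_\Omega z(\varphi\wedge kz)\,dx .
\]
Since $\nabla z=0$ a.e.\ on $\{z=0\}$, the right-hand side tends to $b(z,\varphi)$ as $k\to\infty$.

ii) If $v\in W_\mu$ is $b_\mu$-orthogonal to every $R_\mu f$, then $\int fv\,dx=0$ for all bounded $f$, so $v=0$. The second claim follows from i) and (C1).

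iii) We have $b(1-w,\cdot)=\nu_w\geq0$, so $w\leq1$ by i). Also $\int w^2d\mu=\int w\,d\nu_w<\infty$. Every $v\in W_\mu$ vanishes q.e.\ on $\{w=0\}$, whence $\int wv\,d\mu=\langle\nu_w,v\rangle$. This says that $w=w_\mu$.

Let $X$ be the closure in $W_\mu$ of the products $w\varphi$. By (A2)i), (C1) and a smooth truncation, any $y\in\HH^1(\Omega)\cap\LL^\infty(\Omega)$ is a limit, in $\HH^1(\Omega)$ and q.e., of uniformly bounded smooth functions. Dominated convergence gives $wy\in X$. Now let $z=R_\mu f$, so that $|z|\leq Cw$. For $\delta>0$ we have $wz/(w+\delta)\in X$. The remainder $r_\delta=z-wz/(w+\delta)=\delta z/(w+\delta)$ satisfies
\[
|r_\delta|\leq\min\{|z|,C\delta\},\qquad|\nabla r_\delta|\leq\frac{\delta}{w+\delta}\bigl(|\nabla z|+C|\nabla w|\bigr).
\]
Both $\nabla z$ and $\nabla w$ vanish a.e.\ on $\{w=0\}$, so $r_\delta\to0$ in $W_\mu$. Hence $z\in X$, and $X=W_\mu$ by ii).
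\end{proof}

In the rest of this subsection, $\Omega_n\to\Omega$ in $\lG$, $\mA_n$ H-converges to $\mA$, and $\mu_n\in\lM(\Omega_n)$. We write $b_n$, $b_{\mu_n}$, $R_n$ and $w_n=R_n1$ for the objects associated with $(\Omega_n,\mA_n,\mu_n)$. We say that
\[
(\Omega_n,\mA_n,\mu_n)\to(\Omega,\mA,\mu)\quad\text{if, in addition,}\quad w_n\to w_\mu\text{ in }\LL^2(D).
\]
For designs we also require $\theta_n\to\theta$ weakly-$*$. This convergence is induced by a pseudometric, so diagonal arguments are available.

\begin{lemma}\label{lem:flux}
If $f\in\LL^\infty(D)$ and $z_n=R_nf\to z$ in $\LL^2(D)$, then $z\in\HH^1(\Omega)$ and $\mA_n\nabla z_n\rightharpoonup\mA\nabla z$ in $\LL^2(D;\R^d)$.
\end{lemma}

\begin{proof}
The norms $\|z_n\|_{\HH^1(\Omega_n)}$ are bounded, so Lemma \ref{lem:comp} applies. By Lemma \ref{lem:w}i), the functionals $\varphi\mapsto\int_{\Omega_n}f^\pm\varphi\,dx-b_n(R_nf^\pm,\varphi)$ are nonnegative measures. Taking $\varphi=1$ shows that their masses are at most $\|f\|_{\LL^1(D)}$. Hence $\dv(\mA_n\nabla z_n)$ has bounded total variation in $\Omega_n$. By (K3), every weak cluster point of $\mA_n\nabla z_n$ equals $\mA\nabla z$ in $\Omega$. It vanishes outside $\Omega$, because $|\Omega_n\setminus\Omega|\to0$.
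\end{proof}

\begin{prop}\label{prop:comp}
Suppose that $\mu_n\geq\infty_{Z_{\Omega_n}}$ for all $n$.
\begin{itemize}
\item[{\rm i)}] If $(\Omega_n,\mA_n,\mu_n)\to(\Omega,\mA,\mu)$ and $\mu\geq\infty_{Z_\Omega}$, then the states $\vu_n$ are bounded in $\LL^p(D;\R^m)$ and converge in $\LL^2(D;\R^m)$ to the state of the limit.
\item[{\rm ii)}] Let $S_n\subseteq\oO_n$ and $S\subseteq\oO$ be compact, with $\mu_n\leq\infty_{S_n}$. Suppose that every compact set disjoint from $S$ is disjoint from $S_n$ for large $n$. Then a subsequence of $(\Omega_n,\mA_n,\mu_n)$ converges to $(\Omega,\mA,\mu)$ for some $\mu$ with $\infty_{Z_\Omega}\leq\mu\leq\infty_S$.
\end{itemize}
\end{prop}

\begin{proof}
\noindent\textbf{Step I.} Assume that $w_n\to w$ in $\LL^2(D)$. By Lemma \ref{lem:comp}, this holds on a subsequence in any case. Lemma \ref{lem:flux} gives $\langle\nu_{w_n},\varphi\rangle\to\langle\nu_w,\varphi\rangle$ for smooth $\varphi$. By (A2)i), truncation and mollification, nonnegative smooth functions are dense in the positive cone of $\HH^1(\Omega)$. Hence $w\in\lT$. Define $\mu$ by \eqref{muw}. We claim that
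\begin{equation}\label{resolv}
R_nf\to R_\mu f\quad\text{in }\LL^2(D),\qquad f\in\LL^\infty(D).
\end{equation}
Let $z$ be the limit of a subsequence of $z_n=R_nf$. Then $|z|\leq\|f\|_\infty w$, so $z\in W_\mu$. For smooth $\varphi$, test the equation of $z_n$ with $w_n\varphi$ and that of $w_n$ with $z_n\varphi$. On subtracting, the measure terms and the products of gradients cancel:
\[
\int_D(w_n\mA_n\nabla z_n-z_n\mA_n\nabla w_n)\cdot\nabla\varphi\,dx=\int_D(fw_n-z_n)\varphi\,dx .
\]
By Lemma \ref{lem:flux} we may pass to the limit, and the result can be written as
\[
b_\mu(z,w\varphi)-b_\mu(w,z\varphi)=\int_\Omega(fw-z)\varphi\,dx .
\]
As $w=w_\mu$, this reduces to $b_\mu(z,w\varphi)=\int_\Omega fw\varphi\,dx$. Lemma \ref{lem:w}iii) yields $z=R_\mu f$, which proves \eqref{resolv}.

Applied to a constant sequence, this argument shows that $R_{\mu'}=R_\mu$ whenever $w_{\mu'}=w$. So \eqref{resolv} holds for every $\mu$ with $w_\mu=w$, and the next step applies to every such $\mu$.

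\medskip
\noindent\textbf{Step II.} We show that if $b_{\mu_n}(v_n,v_n)\leq C^2$ and $v_n\to v$ in $\LL^2(D)$, then $v\in W_\mu$. For $f\in\LL^\infty(D)$,
\[
\Bigl|\int_Dfv_n\,dx\Bigr|=|b_{\mu_n}(R_nf,v_n)|\leq C\Bigl(\int_DfR_nf\,dx\Bigr)^{1/2}.
\]
In the limit, $|\int fv\,dx|\leq C\,b_\mu(R_\mu f,R_\mu f)^{1/2}$. By the Riesz theorem there is $\hat v\in W_\mu$ with $\int fv\,dx=b_\mu(R_\mu f,\hat v)=\int f\hat v\,dx$ for all $f$. Thus $v=\hat v$.

\medskip
\noindent\textbf{Step III.} To prove i), fix $i$ and put $v_n=u_i^n-H_i$ on $\Omega_n$. Equation \eqref{rstate} reads
\[
b_{\mu_n}(v_n,\varphi)=\int_D(f_i+v_n)\varphi-\mA_n\nabla\varphi\cdot\nabla H_i\,dx,\qquad\varphi\in W_{\mu_n}.
\]
The choice $\varphi=v_n$ and \eqref{poincare} show that $b_{\mu_n}(v_n,v_n)$ is bounded. The $\LL^p$ bound follows from (A4). Let $v$ be the $\LL^2$ limit of a subsequence of $v_n$. By Step II, $v\in W_\mu$. For $\varphi=R_nf$ the left-hand side above equals $\int fv_n\,dx$. With $z=R_\mu f$, we obtain from \eqref{resolv} and Lemma \ref{lem:flux}
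\[
b_\mu(v,z)=\int_Dfv\,dx=\int_D(f_i+v)z-\mA\nabla z\cdot\nabla H_i\,dx .
\]
Such $z$ are dense in $W_\mu$, so $H_i+v$ solves \eqref{rstate}. By uniqueness the whole sequence converges.

\medskip
\noindent\textbf{Step IV.} To prove ii), take $\mu$ as in \eqref{muw}. Lemma \ref{lem:comp}ii) gives $w=0$ q.e.\ on $Z_\Omega$, so $\mu\geq\infty_{Z_\Omega}$. Let $\varphi\in\CC_c^\infty(\R^d\setminus S)$. For large $n$ we have $\int\varphi^2d\mu_n=0$, and therefore $\langle\nu_{w_n},\varphi\rangle=0$. Hence $\supp\nu_w\subseteq S$. Step II also gives $\varphi\in W_\mu$, so $\varphi=0$ q.e.\ on $\{w=0\}$. Hence $\{w=0\}\setminus S$ is polar. These two facts imply $\mu(\oO\setminus S)=0$.
\end{proof}

In three simple situations the limit can be identified directly.

\begin{lemma}\label{lem:stable}
We have $(\Omega_n,\mA_n,\mu_n)\to(\Omega,\mA,\mu)$ in each of the following cases:
\begin{itemize}
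\item[{\rm a)}] $\Omega_n=\Omega$ and $\mu_n=\mu$;
\item[{\rm b)}] $\Omega_n=\Omega$ and $\mu_n=\mu+\infty_{B_n}$, where $B_n$ are closed balls shrinking to $x_0\in\Omega$;
\item[{\rm c)}] $\Omega_n=\Theta_n(\Omega)$, $\mu_n=\infty_{\Theta_n(E)}$ and $\mu=\infty_E$, where $\Theta_n$ are diffeomorphisms of $\R^d$ with $\|\Theta_n-\ID\|_{\CC^1}\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w$ be the $\LL^2$ limit of a subsequence of $w_n$. In cases a) and b), $w_n$ is bounded in $W_\mu$, so it converges to $w$ weakly in $W_\mu$. Lemma \ref{lem:flux} gives $b_\mu(w,\varphi)=\int_\Omega\varphi\,dx$ for all $\varphi\in W_\mu$ in case a), and for those vanishing near $x_0$ in case b). The latter are dense in $W_\mu$, as one sees by truncating and multiplying by $1-\zeta_k(\cdot-x_0)$.

In case c), composition with $\Theta_n$ preserves polar sets and quasi-continuity, and maps $W_{\Theta_n(E)}$ onto $W_E$. Thus $w_n\circ\Theta_n$ is bounded in $W_E$, and $w\in W_E$. For $\varphi\in W_E$, the test functions $\varphi\circ\Theta_n^{-1}$ and their gradients converge strongly in $\LL^2$ to $\varphi$ and $\nabla\varphi$. We conclude again by Lemma \ref{lem:flux}.
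\end{proof}

\subsection{Approximation by Dirichlet sets}

Here $\Omega\in\lG$ and $\mA$ are fixed. For a Borel set $E\subseteq\oO$ we write $\nu_E$ for $\nu_{w_E}$. Note that $w_E$ is the $b$-orthogonal projection of the constant $1$ onto $W_E$. Testing with smooth functions that vanish near a compact set $S$, we see that
\begin{equation}\label{support}
\mu\leq\infty_S\quad\Longrightarrow\quad\supp\nu_{w_\mu}\subseteq S .
\end{equation}
In particular, for compact $F$ the measure $\nu_F$ is supported in $F$. It is the equilibrium measure of $F$, and the following properties are classical in potential theory. We include the short proofs.

\begin{lemma}\label{lem:mono}
\begin{itemize}
\item[{\rm i)}] If $E\subseteq E'$ are Borel sets, then $w_{E'}\leq w_E$.
\item[{\rm ii)}] If $F\subseteq F'$ are compact, then $\nu_{F'}(B)\leq\nu_F(B)$ for every Borel set $B\subseteq F$.
\item[{\rm iii)}] $\nu_F(P)\to0$ as $\diam P\to0$, uniformly in the compact sets $F,P\subseteq\oO$.
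\end{itemize}
\end{lemma}

\begin{proof}
For i), test both equations with $(w_{E'}-w_E)^+\in W_{E'}$ and subtract.

For ii), let $y=w_F-w_{F'}\geq0$, let $\varphi\geq0$ be smooth, and put $\psi_k=(\varphi-ky)^+$. Then $\psi_k=\varphi$ q.e.\ on $F$, so
\[
\int_F\varphi\,d\nu_{F'}-\int_F\varphi\,d\nu_F\leq\langle\nu_{F'}-\nu_F,\psi_k\rangle=b(y,\psi_k)
\leq\int_{\{0<ky<\varphi\}}\mA\nabla y\cdot\nabla\varphi+y\varphi\,dx .
\]
The last integral tends to zero as $k\to\infty$.

For iii), note that the functionals $\nu_F$ are uniformly bounded on $\HH^1(\Omega)$, and apply them to translates of the functions \eqref{cutoff}.
\end{proof}

The next result is the main tool for the converse direction. Nothing is assumed about the support of $\nu_w$.

\begin{prop}\label{prop:dens}
Let $w\in\lT$.
\begin{itemize}
\item[{\rm i)}] There are compact sets $F_k\subseteq\supp\nu_w$ such that $w_{F_k}\to w$ in $\LL^2(\Omega)$.
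\item[{\rm ii)}] If $F_k\subseteq\oO$ are any compact sets with $w_{F_k}\to w$ in $\LL^2(\Omega)$, and $w=0$ q.e.\ on a Borel set $E$, then $w_{E\cup F_k}\to w$ in $\LL^2(\Omega)$.
\end{itemize}
\end{prop}

\begin{proof}
\noindent\textbf{Step I.} Write $\nu=\nu_w$. If $\nu=0$ we take $F_k=\emptyset$. Otherwise fix $k$. By inner regularity there are pairwise disjoint compact sets $C_1,\dots,C_N\subseteq\supp\nu$, called cells, with
\[
\diam C_j\leq1/k,\qquad\nu\Bigl(\oO\setminus\bigcup_jC_j\Bigr)\leq1/k .
\]
Let $\eta=1/(kN)$. By Lemma \ref{lem:mono}iii), each cell is a finite union of compact pieces $P$ such that $\nu_F(P)\leq\eta$ for every compact $F$.

We start with $F=\emptyset$ and repeat the following operation as long as possible: choose a cell with $C_j\not\subseteq F$ and $\nu_F(C_j)<\nu(C_j)$, and add to $F$ a piece $P$ of this cell that is not yet contained in $F$. By Lemma \ref{lem:mono}ii), and since $\nu_{F\cup P}$ is supported in $F\cup P$,
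\[
\nu_{F\cup P}(C_j)\leq\nu_F(C_j)+\eta<\nu(C_j)+\eta,\qquad\nu_{F\cup P}(C_i)\leq\nu_F(C_i)\quad(i\neq j).
\]
There are finitely many pieces, so the procedure stops at a compact set $F_k\subseteq\bigcup_jC_j$. It satisfies
\begin{equation}\label{greedy}
\nu_{F_k}(C_j)\leq\nu(C_j)+\eta\ \text{ for all }j,\qquad\nu_{F_k}(C_j)\geq\nu(C_j)\ \text{ if }C_j\not\subseteq F_k .
\end{equation}
Let $G_k$ be the union of the cells contained in $F_k$.

\medskip
\noindent\textbf{Step II.} On a subsequence, $w_k:=w_{F_k}$ converges to some $\bar w\in\lT$, weakly in $\HH^1(\Omega)$ and strongly in $\LL^2(\Omega)$, and $\one_{G_k}$ converges weakly-$*$ in $\LL^\infty(\nu)$ to some $\tau$. For smooth $\varphi\geq0$, uniform continuity and \eqref{greedy} give
\[
\int(1-\one_{G_k})\varphi\,d\nu-o(1)\leq\int\varphi\,d\nu_{F_k}\leq\int\varphi\,d\nu+o(1).
\]
Therefore $0\leq\nu-\nu_{\bar w}\leq\tau\nu$. Since $w_k=0$ q.e.\ on $G_k$, and $|\bar w-w_k|\rightharpoonup0$ in $\HH^1(\Omega)$, we have
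\[
\int\bar w\tau\,d\nu=\lim_k\int_{G_k}\bar w\,d\nu\leq\lim_k\langle\nu,|\bar w-w_k|\rangle=0 .
\]
Using $w\geq0$ and $\bar w\geq0$, we conclude that
\[
b(\bar w-w,\bar w-w)=\int(\bar w-w)\,d(\nu-\nu_{\bar w})\leq\int\bar w\tau\,d\nu=0 .
\]
Hence $\bar w=w$, which proves i).

\medskip
\noindent\textbf{Step III.} For ii), let $w_k=w_{F_k}$, $w_k'=w_{E\cup F_k}$ and $\lE(v)=\frac12b(v,v)-\int_\Omega v\,dx$. The function $w_k$ minimizes $\lE$ on $W_{F_k}$. The function $w_k'$ minimizes it on the subspace $W_{E\cup F_k}$, which contains $w_k\wedge w$. Thus
\[
\tfrac12b(w_k'-w_k,w_k'-w_k)=\lE(w_k')-\lE(w_k)\leq\lE(w_k\wedge w)-\lE(w_k)=\lE(w)-\lE(w_k\vee w).
\]
As $w_k\vee w\rightharpoonup w$ in $\HH^1(\Omega)$, the upper limit of the right-hand side is at most zero.
\end{proof}

\subsection{General boundary conditions}

We can now prove the main result. It requires no relation between $\QD$ and $\QN$.

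\begin{theorem}\label{tm:main}
Assume {\rm(A1)--(A5)}.
\begin{itemize}
\item[{\rm i)}] Every sequence in $\lA$ has a subsequence converging to an element of $\lA$. Along a convergent sequence, the states converge in $\LL^2(D;\R^m)$ and the values of $\JJ$ converge, to those of the limit.
\item[{\rm ii)}] Every $(\Omega,\theta,\mA,\mu)\in\lA$ is a limit of classical designs on the same domain, whose Dirichlet parts have the form $Z_\Omega\cup F$ with $F\subseteq S_\Omega$ compact.
\end{itemize}
Consequently, problem \eqref{relaxed} has a solution, and its minimum equals the infimum of the cost over classical designs.
\end{theorem}

\begin{proof}
\noindent\textbf{Step I.} Take a sequence in $\lA$. By (A3), (K1) and (K2), on a subsequence $\Omega_n\to\Omega\in\lO$, $\theta_n\to\theta$ weakly-$*$, and $\mA_n$ H-converges to $\mA\in\lK(\theta)$. Moreover, $\theta=0$ outside $\Omega$ and $\int_\Omega\theta\,dx=q_\alpha$. If a compact set $C$ is disjoint from $S_\Omega$, then $C\cap\QD$ is disjoint from $\partial\Omega$, so $C$ is disjoint from $S_{\Omega_n}$ for large $n$. Proposition \ref{prop:comp}ii) now gives a limit in $\lA$.

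Along any convergent sequence the states converge by Proposition \ref{prop:comp}i). Hence $g_\gamma(\cdot,\vu_n)\to g_\gamma(\cdot,\vu)$ in measure. These functions are equi-integrable, by (A5) and the $\LL^p$ bound, so they converge in $\LL^1(D)$. Their coefficients $\theta_n$ and $\one_{\Omega_n}-\theta_n$ in $\JJ$ converge weakly-$*$. This proves i).

\medskip
\noindent\textbf{Step II.} Let $(\Omega,\theta,\mA,\mu)\in\lA$, and choose $(\chi_n,\mA_{\chi_n})\to(\theta,\mA)$ by (K2). After changing $\chi_n$ on sets whose measure tends to zero, we may assume that $\chi_n=0$ outside $\Omega$ and $\int_\Omega\chi_n\,dx=q_\alpha$. By Lemma \ref{lem:stable}a), $(\Omega,\chi_n,\mA_{\chi_n},\mu)$ converges to the given design.

Fix $n$, and compute $w_\mu$ with the conductivity $\mA_{\chi_n}$. It vanishes q.e.\ on $Z_\Omega$, and $\supp\nu_{w_\mu}\subseteq S_\Omega$ by \eqref{support}. Proposition \ref{prop:dens} gives compact sets $F_k\subseteq S_\Omega$ with $w_{Z_\Omega\cup F_k}\to w_\mu$. A diagonal argument proves ii). The last assertion follows from i) and ii).
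\end{proof}

The second theorem determines exactly when the measure can be dispensed with.

\begin{theorem}\label{tm:sharp}
Under {\rm(A1)--(A4)}, the following are equivalent:
\begin{itemize}
\item[{\rm i)}] for all data satisfying {\rm(A5)}, $\JJ$ attains its infimum over hybrid designs;
\item[{\rm ii)}] every $\Omega\in\lO$ satisfies
\begin{equation}\label{criterion}
\capa_\Omega(\partial\Omega\cap\QD)=\capa_\Omega(\partial\Omega\setminus\QN).
\end{equation}
\end{itemize}
If {\rm ii)} fails, there is a counterexample to {\rm i)} with $f_i=1$, $H_i=0$ and bounded $g_\alpha,g_\beta$.
\end{theorem}

\begin{remark}\label{rem:EKV}
Condition \eqref{criterion} holds if $\partial\Omega\cap\QD\cap\QN$ has zero capacity, for instance if its $(d-2)$-dimensional Hausdorff measure is finite. So the two free boundaries may meet along a moving set of codimension two.

To recover \cite[Theorem 2.9]{EKV}, let $Q_1$, $Q_2$ and the fixed boundary part $\Gamma_0$ be as in that paper. Take $\QD=Q_1\cup\overline{\Gamma_0}$, $\QN=Q_2$ and the class a) of Remark \ref{rem:classes} with $M=\overline{\Gamma_0}$. Then $\lO$ is the set of admissible domains of \cite{EKV}. By (C4), $W_{Z_\Omega}$ is the space of functions with zero trace on $\partial\Omega\setminus Q_2$, which is the space used there. The set $\QD\cap\QN$ lies in the compact $(d-2)$-dimensional Lipschitz manifold $\overline{\Gamma_0}\setminus\Gamma_0$, so \eqref{criterion} holds. Finally, the growth condition of \cite{EKV} implies (A5) by Young's inequality.
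\end{remark}

\begin{proof}[Proof of Theorem \ref{tm:sharp}]
\noindent\textbf{Step I.} Write $Z=Z_\Omega$ and $S=S_\Omega$. We claim that \eqref{criterion} is equivalent to $W_Z=W_S$. Compute $w_Z$ and $w_S$ with the matrix $\mI$, to which Lemma \ref{lem:w} applies as well. By (C1) and Pythagoras' theorem,
\[
\capa_\Omega(S)-\capa_\Omega(Z)=\|1-w_S\|^2_{\HH^1(\Omega)}-\|1-w_Z\|^2_{\HH^1(\Omega)}=\|w_Z-w_S\|^2_{\HH^1(\Omega)} .
\]
This vanishes if $W_Z=W_S$. Conversely, if it vanishes, then $w_Z=0$ q.e.\ on $S$, and Lemma \ref{lem:w}ii) gives $W_Z=W_S$.

Suppose that ii) holds. For every relaxed design, $W_S\subseteq W_\mu\subseteq W_Z=W_S$, and the measure term in \eqref{rstate} vanishes. Replacing $\mu$ by $\infty_Z$ in a solution of \eqref{relaxed} therefore gives an optimal hybrid design.

\medskip
\noindent\textbf{Step II.} Suppose that \eqref{criterion} fails for $\Omega^*\in\lO$, and let $Z$ and $S$ refer to this domain. Take $v_0\in W_Z\setminus W_S$. By (C3) there is a finite nonzero $\lambda\in\lM(\Omega^*)$ concentrated on $S\cap\{v_0\neq0\}$. Split $\Omega^*$ into measurable sets $E_\alpha$ and $E_\beta$ with $|E_\alpha|=q_\alpha$, and put
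\[
\chi^*=\one_{E_\alpha},\qquad\mA^*=\mA_{\chi^*},\qquad\mu^*=\infty_Z+\lambda .
\]
Let $f_i=1$ and $H_i=0$ for all $i$, and let $u^*$ be the common value of the components of the state of this relaxed design.

We claim that $\int(u^*)^2d\lambda>0$. Otherwise $\int\mA^*\nabla u^*\cdot\nabla\varphi\,dx=\int\varphi\,dx$ for all bounded $\varphi\in W_Z$, and hence for all $\varphi\in W_Z$. Testing with the negative part gives $u^*\geq0$. With $b$ and $w_Z$ now computed from $\mA^*$, we have $b(u^*-w_Z,\varphi)=\int u^*\varphi\,dx$ on $W_Z$. So $u^*\geq w_Z$ by Lemma \ref{lem:w}i), and $w_Z=0$ $\lambda$-a.e. By Lemma \ref{lem:w}ii), $v_0=0$ $\lambda$-a.e., a contradiction. Testing \eqref{rstate} with $u^*$, we thus obtain
\begin{equation}\label{strict}
\int_{\Omega^*}\mA^*\nabla u^*\cdot\nabla u^*\,dx<\int_{\Omega^*}u^*\,dx .
\end{equation}

\medskip
\noindent\textbf{Step III.} Define
\[
g_\gamma(x,\vu)=\one_{D\setminus E_\gamma}(x)+\min\{1,|u_1-u^*(x)|\},\qquad\gamma=\alpha,\beta .
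\]
Then $\JJ\geq0$ and $\JJ(\Omega^*,\chi^*,\mA^*,\mu^*)=0$. By Theorem \ref{tm:main}, the infimum over hybrid designs is zero. Suppose that $(\Omega,\theta,\mA,\infty_\Gamma)$ attains it. Then $\theta=0$ a.e.\ in $\Omega\setminus E_\alpha$ and $\theta=1$ a.e.\ in $\Omega\setminus E_\beta$, so $|\Omega\setminus\Omega^*|=0$. As the volumes are equal, $\Omega=\Omega^*$. It follows that $\theta=\chi^*$, $\mA=\mA^*$ and $u_1=u^*$. But testing the equation of a hybrid design with $u_1$ gives equality in \eqref{strict}. So the infimum is not attained.
\end{proof}

\begin{remark}\label{rem:energy}
Particular costs may have hybrid minimizers even if \eqref{criterion} fails. For $H_i=0$,
\[
\int_\Omega f_iu_i\,dx=\max_{v\in\HH^1(\Omega)}\Bigl\{\int_\Omega2f_iv-\mA\nabla v\cdot\nabla v\,dx-\int v^2d\mu\Bigr\}
\]
is nonincreasing in $\mu$. By Theorem \ref{tm:main}, for arbitrary zones the cost $\sum_i\int_\Omega f_iu_i\,dx$ therefore has a minimizer with $\Gamma=S_\Omega$. Its negative, which is the cost in \cite[Section 4]{EKV}, has a minimizer with $\Gamma=Z_\Omega$.
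\end{remark}

\section{Two variants of the problem}\label{sec:var}

\subsection{Boundary conditions determined by position}

So far the designer could choose the boundary condition on the contact set. In \cite[Example 2.8]{EKV} there is no such choice: $\Gamma=\partial\Omega\cap Q$ for a fixed set $Q$. We show that small deformations of the domain still produce every relaxed design. Besides (A1) and (A5), with $p$ as in Remark \ref{rem:classes}a), we assume the following.

\begin{itemize}
\item[(A6)] $\QD=\overline D\cap\{\Lambda\geq0\}$ and $\QN=\overline D\cap\{\Lambda\leq0\}$ for some $\Lambda\in\CC^1(\R^d)$. There is $X\in\CC^\infty_c(\R^d;\R^d)$ whose flow maps $D$ onto itself, with $X\cdot\nabla\Lambda>0$ on $\Sigma=\QD\cap\QN$. The set $Q$ is Borel, and $\QD\setminus\Sigma\subseteq Q\subseteq\QD$.
\item[(A7)] $M\subseteq\QD\setminus\Sigma$ is compact and nonempty, and $0<\eps_0\leq\pi/2$. For $0<\eps<\eps_0$, let $\lO_\eps$ be the family of connected open sets $\Omega\subseteq D$ with the $\eps$-cone property, $|\Omega|=V$ and $M\subseteq\partial\Omega$. This family is nonempty, and each of its members has a boundary point in $D\setminus(\Sigma\cup M)$.
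\end{itemize}
The last requirement leaves room to correct the volume after a deformation. Let $j(\eps)$ be the minimum of \eqref{relaxed} for $\lG=\lO_\eps$. Let $j_Q(\eps)$ be the infimum of the cost over classical designs with $\Omega\in\lO_\eps$ and $\Gamma=\partial\Omega\cap Q$.

\begin{theorem}\label{tm:rule}
Let $0<\eps<\eps'<\eps_0$. Every relaxed design with domain in $\lO_{\eps'}$ is a limit of classical designs with $\Omega_n\in\lO_\eps$ and $\Gamma_n=\partial\Omega_n\cap Q$. Consequently:
\begin{itemize}
\item[{\rm i)}] $j(\eps)\leq j_Q(\eps)\leq j(\eps')$, and $j_Q=j$ outside an at most countable subset of $(0,\eps_0)$;
\item[{\rm ii)}] if \eqref{criterion} fails for some domain in $\lO_{\eps'}$, then for suitable data $\JJ$ has no minimizer among hybrid designs with $\Omega\in\lO_\eps$ and $\Gamma=\partial\Omega\cap Q$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{tm:main}ii), it suffices to approximate a classical design $(\Omega,\chi,\mA_\chi,\infty_{Z\cup F})$, where $\Omega\in\lO_{\eps'}$, $Z=Z_\Omega$, and $F\subseteq S_\Omega$ is compact. For $\delta>0$ put
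\[
Z_\delta=\partial\Omega\cap\{\Lambda\geq\delta\},\qquad F^\delta=\{x\in\oO:\operatorname{dist}(x,F)\leq\delta\}.
\]

\noindent\textbf{Step I.} We first show that
\begin{equation}\label{squeeze}
w_{Z_\delta\cup F}\to w_{Z\cup F}\quad\text{and}\quad w_{Z\cup F^\delta}\to w_{Z\cup F}\quad\text{in }\HH^1(\Omega)\text{ as }\delta\to0 .
\end{equation}
The spaces $W_{Z_\delta\cup F}$ decrease to $W_{Z\cup F}$, so the projections of $1$ onto them converge. This is the first limit. Likewise $w_{F^\delta}\to w_F$, by (C4). Hence the functions $w_{F^\delta}\wedge w_{Z\cup F}\in W_{Z\cup F^\delta}$ converge to $w_{Z\cup F}$. Since $w_{Z\cup F^\delta}$ is the projection of $w_{Z\cup F}$ onto $W_{Z\cup F^\delta}$, the second limit follows.

\medskip
\noindent\textbf{Step II.} The flow of any smooth multiple of $X$ moves points along orbits of $X$, and so preserves $D$. Multiplying $X$ by a cut-off, we may therefore assume that $X=0$ near $M$ and $X\cdot\nabla\Lambda\geq0$ everywhere.

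Fix $\delta$, and choose a smooth function $\varphi$ with $\varphi>0$ on $F$ and $\varphi<0$ on $\oO\setminus F^\delta$. Let $\Phi_t$ be the flow of $\varphi X$. The sign of $\varphi$ is constant along its orbits. Thus $\Lambda$ is monotone along them, and strictly so at points of $\Sigma$ where $\varphi\neq0$. For all small $t>0$ we obtain
\begin{equation}\label{signs}
\Lambda\circ\Phi_t>0\ \text{ on }Z_\delta\cup F,\qquad\Lambda\circ\Phi_t<0\ \text{ on }\partial\Omega\setminus(Z\cup F^\delta).
\end{equation}

By (A7) there is a ball $B\subseteq D\setminus(\Sigma\cup M)$ centred on $\partial\Omega$. As $\one_\Omega$ is not a.e.\ constant in $B$, there is $Y\in\CC_c^\infty(B;\R^d)$ with $\int_\Omega\dv Y\,dx\neq0$. Its flow $\Psi_s$ preserves $D$ and the sign of $\Lambda$. By the implicit function theorem there is $s(t)\to0$ such that $\Theta_t=\Psi_{s(t)}\circ\Phi_t$ satisfies $|\Theta_t(\Omega)|=V$. Put $\Omega_t=\Theta_t(\Omega)$ and $\Gamma_t=\partial\Omega_t\cap Q$. By \eqref{signs},
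\begin{equation}\label{sandwich}
\Theta_t(Z_\delta\cup F)\subseteq\Gamma_t\subseteq\Theta_t(Z\cup F^\delta).
\end{equation}

The map $\Theta_t$ fixes $M$, and $\|\Theta_t^{\pm1}-\ID\|_{\CC^1}\to0$. For small $t$, the map $\Theta_t^{-1}$ therefore sends every ball $B(x,\eps)$ into $B(\Theta_t^{-1}(x),\eps')$, and every cone $C(y,\xi,\eps)$ into $C(\Theta_t^{-1}(y),\xi,\eps')$. Hence $\Omega_t\in\lO_\eps$.

\medskip
\noindent\textbf{Step III.} Since $|\Omega_t\setminus\Omega|=|\Omega\setminus\Omega_t|$, there is a characteristic function $\chi_t$ on $\Omega_t$ which equals $\chi$ on $\Omega\cap\Omega_t$ and has integral $q_\alpha$. By (K1), $\mA_{\chi_t}$ H-converges to $\mA_\chi$ as $t\to0$. Compute $w_{\Gamma_t}$ on $\Omega_t$ with the conductivity $\mA_{\chi_t}$. By \eqref{sandwich} and Lemmas \ref{lem:mono}i) and \ref{lem:stable}c), every $\LL^2$ cluster point of these functions lies between $w_{Z\cup F^\delta}$ and $w_{Z_\delta\cup F}$. In view of \eqref{squeeze}, a diagonal choice of $\delta$ and $t$ gives the required sequence.

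The inequalities in i) now follow from the continuity of $\JJ$. The function $j$ is nondecreasing, and $j_Q=j$ at each of its points of continuity. For ii), use the data constructed in the proof of Theorem \ref{tm:sharp}. The infimum is zero by what we have just proved, and no hybrid design attains it.
\end{proof}

We do not know whether exceptional values of $\eps$ actually occur in i).

\subsection{Dirichlet-type free boundary without regularity}\label{sec:cav}

We now allow an arbitrary compact cavity $K$ to be cut from $\Omega\in\lG$ within a prescribed zone $Q_0$. The body is the open set $\Omega\setminus K$, which need not be connected, and the Dirichlet condition is imposed on $\Gamma\cup K$. Besides (A1)--(A5) we assume:
\begin{itemize}
\item[(A8)] $Q_0\subseteq\overline D$ is compact, $|\partial Q_0|=0$, $\lG\neq\emptyset$, and $|\Omega\setminus Q_0|<V\leq|\Omega|$ for all $\Omega\in\lG$.
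\end{itemize}
A classical design now consists of $\Omega\in\lG$, a set $\Gamma$ as before, a compact set $K\subseteq\oO\cap Q_0$ with $|\Omega\setminus K|=V$, and a characteristic function $\chi$ on $\Omega\setminus K$ with integral $q_\alpha$. The cost is integrated over $\Omega\setminus K$. For example, if $D$ is a Lipschitz domain, $\lG=\{D\}$, $Q_0=\QD=\overline D$ and $\QN=\emptyset$, then every open subset of $D$ of measure $V$ is an admissible body.

Put $S_\Omega^0=S_\Omega\cup(\oO\cap Q_0)$. A relaxed design contains one more variable, the local density $\rho$ of the body. Let $\lA^0$ consist of all $(\Omega,\rho,\theta,\mA,\mu)$ with $\Omega\in\lG$, $\mu\in\lM(\Omega)$ and
\begin{gather*}
0\leq\theta\leq\rho\leq1,\qquad\int_\Omega\rho\,dx=V,\qquad\int_\Omega\theta\,dx=q_\alpha,\qquad\mA\in\lK(\theta)\text{ a.e.},\\
\infty_{Z_\Omega}\leq\mu\leq\infty_{S^0_\Omega},\qquad\rho=1\text{ a.e.\ in }\Omega\setminus\bigl(Q_0\cap\{w_\mu=0\}\bigr).
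\end{gather*}
The state is given by \eqref{rstate}, and the cost is
\[
\JJ^0=\int_\Omega\theta g_\alpha(x,\vu)+(\rho-\theta)g_\beta(x,\vu)\,dx .
\]
A classical design corresponds to $(\Omega,\one_{\Omega\setminus K},\chi,\mA_\chi,\infty_{\Gamma\cup K})$. Convergence of designs now includes weak-$*$ convergence of $\rho$.

\begin{theorem}\label{tm:cav}
Under {\rm(A1)--(A5)} and {\rm(A8)}, the set $\lA^0$ is sequentially compact, $\JJ^0$ is continuous on it, and classical designs are dense in it. Hence $\JJ^0$ attains its minimum, which equals the infimum over classical designs.
\end{theorem}

\begin{proof}
\noindent\textbf{Step I.} Classical designs exist by (A8). Compactness and continuity are proved as in Theorem \ref{tm:main}, with $S^0_\Omega$ in place of $S_\Omega$. Only the last constraint is new. It says that $\one_{\Omega_n}-\rho_n$ vanishes outside $Q_0$ and that $(\one_{\Omega_n}-\rho_n)w_n=0$. Both properties pass to the limit, because $w_n$ converges strongly.

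\medskip
\noindent\textbf{Step II.} Fix an element of $\lA^0$, and let $N=\Omega\cap Q_0\cap\{w_\mu=0\}$. Take $(\chi_n,\mA_{\chi_n})\to(\theta,\mA)$ with $\chi_n=0$ outside $\Omega$. On $\Omega$ define $\sigma=(1-\rho)/(1-\theta)$, with $\sigma=0$ where $\theta=1$. The functions $\sigma(1-\chi_n)$ take values in $[0,1]$, vanish outside $N\cap\{\chi_n=0\}$, and converge weakly-$*$ to $1-\rho$.

In each cube of a grid of mesh $1/n$, choose a subset of $N\cap\{\chi_n=0\}$ whose measure is the integral of $\sigma(1-\chi_n)$ over that cube. After discarding from their union a set whose measure tends to zero, we obtain compact sets
\[
T_n\subseteq N\cap\{\chi_n=0\},\qquad|T_n|\leq|\Omega|-V,\qquad\one_{T_n}\to1-\rho\ \text{ weakly-$*$ in }\LL^\infty(\Omega).
\]
By (A8), $\int_{\Omega\cap\inter Q_0}\rho\,dx=V-|\Omega\setminus Q_0|>0$. So there is $x_0\in\Omega\cap\inter Q_0$ such that, for every small $r>0$,
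\[
\lim_n|B(x_0,r)\setminus T_n|=\int_{B(x_0,r)}\rho\,dx>0 .
\]
As $|T_n|\to|\Omega|-V$, for large $n$ there are closed balls $B_n$, possibly of radius zero, which shrink to $x_0$ and for which $K_n=T_n\cup B_n$ has measure exactly $|\Omega|-V$.

Change $\chi_n$ on sets whose measure tends to zero, so that $\chi_n=0$ on $K_n$ and $\int_\Omega\chi_n\,dx=q_\alpha$. Put $\mu_n=\mu+\infty_{B_n}$. By Lemma \ref{lem:w}ii), all elements of $W_{\mu_n}$ vanish q.e.\ on $Z_\Omega\cup K_n$. Thus $(\Omega,\one_{\Omega\setminus K_n},\chi_n,\mA_{\chi_n},\mu_n)\in\lA^0$. By Lemma \ref{lem:stable}b), these designs converge to the given one.

\medskip
\noindent\textbf{Step III.} It remains to replace $\mu_n$ by a Dirichlet set without changing the volumes. Fix $n$, work with the conductivity $\mA_{\chi_n}$, and write $w=w_{\mu_n}$. By \eqref{support}, $\supp\nu_w\subseteq S^0_\Omega$. Let $U_k$ be the open set obtained from $\Omega\cap\inter Q_0$ by removing the hyperplanes of a grid of mesh $1/k$. Let $y_k\in\HH_0^1(U_k)=W_{\oO\setminus U_k}$ solve
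\[
b(y_k,\varphi)=\langle\nu_w,\varphi\rangle,\qquad\varphi\in\HH^1_0(U_k).
\]
These functions are bounded in $\HH^1(\Omega)$. The Poincar\'e inequality in the cubes gives $y_k\to0$ in $\LL^2(\Omega)$.

By Lemma \ref{lem:w}i), $y_k\geq0$ and $\nu_{w+y_k}=\nu_w-b(y_k,\cdot)\geq0$. Hence $w+y_k\in\lT$. The measure $\nu_{w+y_k}$ vanishes on $U_k$ by construction. It also vanishes outside $S^0_\Omega$, since $U_k\subseteq S^0_\Omega$. Proposition \ref{prop:dens}i) therefore gives compact sets $F_k\subseteq S^0_\Omega\setminus U_k$ with $w_{F_k}\to w$. By part ii) of that proposition, $w_{Z_\Omega\cup K_n\cup F_k}\to w$.

Since $|\partial Q_0|=0$, we have $|F_k\cap\Omega|=0$. Thus $\chi_n$, $K=K_n\cup(F_k\cap Q_0)$ and $\Gamma=Z_\Omega\cup(F_k\cap S_\Omega)$ define a classical design. A diagonal argument finishes the proof.
\end{proof}

\section{An example}\label{sec:ex}

Consider the geometry of \cite[Example 2.8]{EKV}:
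\[
D=(-2,2)^2,\quad\Lambda(x)=x_2,\quad Q=\overline D\cap\{x_2>0\},\quad M=[0,1]\times\{1\},\quad V=1 .
\]
The Dirichlet condition is imposed above the horizontal axis, and the Neumann condition on and below it. Assumption (A6) holds with $X=(0,\zeta)$, where $\zeta\in\CC_c^\infty(\R\times(-1,1))$ is positive on $\Sigma$. For small $\eps_0$, the square $\Omega^*=(0,1)^2$ belongs to every $\lO_\eps$ with $\eps<\eps_0$. Both components of $D\setminus(\Sigma\cup M)$ have area $8$, so every domain of area $1$ has a boundary point in one of them. This verifies (A7).

The function $x_1(1-x_1)(1-x_2)$ belongs to $W_{Z_{\Omega^*}}$ but not to $W_{S_{\Omega^*}}=\HH^1_0(\Omega^*)$, so \eqref{criterion} fails. By Theorem \ref{tm:rule}, for every $\eps<\eps_0$ there are bounded integrands $g_\alpha,g_\beta$ for which the hybrid problem has no solution. The discontinuity observed in \cite{EKV} is thus an obstruction to existence itself.

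The same theorem shows that, for any composite in $\Omega^*$ with $\int\theta\,dx=q_\alpha$ and any nonnegative $\kappa\in\LL^1(0,1)$, the condition
\[
\mA\nabla u_i\cdot n+\kappa\,(u_i-H_i)=0\quad\text{on }(0,1)\times\{0\}
\]
arises as a limit of classical designs on smooth deformations of the square that tend to the identity in $\CC^1$. On the other hand, here $\partial\Omega\cap Q=Z_\Omega$ for every $\Omega$. By Remark \ref{rem:energy}, the cost $-\sum_i\int_\Omega f_iu_i\,dx$ with $H_i=0$ does have an optimal hybrid design in this geometry.

\end{document}
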